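# Optimal Counting of Spatial Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the number of anomalies on a spatial lattice are usually obtained as a by-product of locating them. We ask how much signal is needed for the number alone. We work in the non-separable model of Wang and Zheng (2025), where anomaly regions have distinct means, may touch or interlace, and have at most $K$ segments on each vertical line. Locating such regions among $n$ sites requires a signal-to-noise ratio of order at least $\sqrt n$. We show that, with at most $M$ anomalies and $K$ a sufficiently large constant, consistent counting is possible if and only if the ratio is of larger order than
$$n^{\frac12-\frac{3}{20(M-1)}}.$$
For two anomalies the threshold is $n^{7/20}$. There is no logarithmic gap, and the threshold is attained in linear time. The hardest anomalies lie at an intermediate contrast from the baseline, so making all the anomalies stronger can make them polynomially harder to count.

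## 1 Introduction

An analysis of spatial anomalies typically reports how many anomalies there are and where they lie. The first answer is useful even when the second is out of reach. For example, given a warm area on a map of sea surface temperature, one may wish to know whether it consists of one event or of two events with slightly different intensities, even if the border between them cannot be drawn.

Much of the theory of spatial anomaly detection concerns either the presence of an anomaly (Arias-Castro et al., 2011) or the recovery of rectangular regions (Madrid Padilla et al., 2021; Bonnerjee et al., 2026). Wang and Zheng (2025) allow much more irregular regions, restricting only the number of segments on each vertical line. Their Theorem A.1 treats anomalies that are distinguished by their means and need not be separated in space. It recovers the number and the locations together once the signal-to-noise ratio (SNR) exceeds $\sqrt n\log^{1+\epsilon}n$. To our knowledge, this is the best existing condition for counting in this model. Their lower bounds concern localization, and leave open what counting requires.

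Counting is related to estimating the order of a mixture. If the mean were constant on each of the $\sqrt n$ columns, the column averages would resemble a sample from a Gaussian location mixture. Moment matrices identify the order of such a mixture (Lindsay, 1989; Dacunha-Castelle and Gassiat, 1997), and minimax theory is available both for the mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020) and for its order (Gassiat and Naulet, 2026). For at most two anomalies and a known baseline, the first informative moment is the third, so this analogy suggests the threshold $n^{1/3}$.

In this paper we determine the threshold, and find that the analogy gives the wrong exponent. A column with a high mean and a few short baseline holes can imitate a column with a lower mean. The quality of the imitation depends on the contrast between the anomalies and the baseline, and is best at an intermediate contrast. The threshold for two anomalies is $n^{7/20}$, and we obtain it for every fixed maximal number of anomalies. The upper bound uses quadratic and cubic statistics on nested blocks. The lower bound uses random holes whose correlation functions are prescribed by polynomials attached to a binary tree.

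Section 2 gives the model and the estimator. Section 3 states its consistency and Section 4 the matching lower bound. Section 5 describes the dependence on the contrast. All proofs are in the Supplementary Material, and none relies on the theorems of Wang and Zheng.

## 2 Counting of spatial anomalies

### 2.1 Model setup

Let $n=N^2$. We observe
$$Y(s)=\mu(s)+\varepsilon(s),\qquad s\in\{1,\dots,N\}^2 .$$
The baseline mean and the noise level are known, and we normalize them to $0$ and $1$. Fix integers $K\ge1$ and $M\ge2$, and constants $c_R>0$ and $C_{up}\ge1$. Throughout, $m=M-1$.

**Assumption 1** (Sub-Gaussian errors). The errors are independent, and $\mathbb E e^{t\varepsilon(s)}\le e^{t^2/2}$ for all real $t$.

**Assumption 2** (Anomaly regions). There are $m^*\in\{0,\dots,M\}$ disjoint regions $R_1,\dots,R_{m^*}$, with $\mu=\mu_j$ on $R_j$ and $\mu=\mu_0=0$ elsewhere. Each $R_j$ has at least $c_Rn$ sites and meets each column in at most $K$ intervals.

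**Assumption 3** (Distinct means). The minimal gap $\Delta=\min_{0\le i<j\le m^*}|\mu_i-\mu_j|$ is positive, and $|\mu_i-\mu_j|\le C_{up}\Delta$ for $1\le i<j\le m^*$.

This is the model of Wang and Zheng (2025, Supplementary Section A), with their SNR condition removed and a bound $M$ on the number of anomalies. Assumption 3 does not bound the *contrast* $\Theta=\max_j|\mu_j|$, which may be much larger than $\Delta$.

Since every region has size of order $n$, the SNR is of order $n\Delta^2$. Let $\mathcal Q(\kappa)$ be the class of distributions that satisfy Assumptions 1–3 and have $m^*=0$ or $n\Delta^2\ge\kappa$. The minimax counting error of a class $\mathcal Q$ is
$$\mathcal E(\mathcal Q)=\inf_{\hat m}\sup_{Q\in\mathcal Q}Q(\hat m\ne m^*).$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters.

**Remark 1.** Counting is simple under the spatial separation assumed in the main text of Wang and Zheng, where regions have diameter at most $d_AN$ and mutual distance at least $d_BN>d_AN$. Cut the lattice into boundedly many tiles of diameter less than $(d_B-d_A)N/2$. Flag the tiles whose sums exceed $\sqrt n\,\kappa^{1/4}$ in absolute value, and group flagged tiles within distance $d_AN$. If $\kappa\to\infty$, then with probability tending to one every anomaly meets a flagged tile and no baseline tile is flagged, so the groups count the anomalies. We therefore study the non-separable model.

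### 2.2 Block averages and the counting rule

Put $Z=\sqrt N\,Y$, $f=\sqrt N\mu$, $f_j=\sqrt N\mu_j$ and $T=\sqrt N\,\Theta$. In these units a column average has noise variance at most one. The rule has two inputs: a target resolution $\tau_0\le1$, and a sequence $\omega\to\infty$ with $\omega\le\log n$. Set
$$\eta=\omega^{-1/(20m)},\qquad \xi=\eta^{1/(16m^2)}.$$

Colour each site by its row index modulo $q=6m+3$. An *$\ell$-block* is a vertical interval of $q2^i$ sites, where $\ell N/2<q2^i\le\ell N$. Cut each column into $\eta$-blocks and discard the remainder. Smaller blocks are obtained by repeated halving.

For a block $I$, let $Z_I^{(1)},Z_I^{(2)},\dots$ be the averages of $Z$ over different colours in $I$. Write $\operatorname{av}$ for an average over blocks, and reserve the letter $J$ for $\eta$-blocks. The three steps below use disjoint sets of $2m+1$, $2$ and $4m$ colours. Matrices are indexed by $0\le a,b\le m$, and $\lambda_1\ge\lambda_2\ge\cdots$ denote singular values.

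**Step 1 (Raw moments).** Compute
$$\hat r_k=\operatorname{av}_J Z_J^{(1)}\cdots Z_J^{(k)}\quad(1\le k\le 2m+1),\qquad \hat T=|\hat r_2|^{1/2}.$$
If $\hat T^2\le\eta\tau_0^2$, return $\hat m=0$. Otherwise form $\hat H_1=(\hat r_{a+b+1}/\hat T^{a+b+1})$. If $\lambda_2(\hat H_1)>\eta^{1/(8m)}$, return the number of its singular values above $\eta^{1/2}$. Otherwise continue.

**Step 2 (Centre).** Let $\hat\rho=\min(1,\tau_0/\hat T)$. Let $I$ range over $\eta\hat\rho$-blocks, and put
$$\hat c=\frac{\operatorname{av}_I Z_I^{(1)}Z_I^{(2)}}{\operatorname{av}_I Z_I^{(1)}}.$$

**Step 3 (Centred moments).** Define
$$g_J=\hat c^{-1}\operatorname{av}_{I\subset J}Z_I^{(1)}\big(Z_I^{(2)}-\hat c\big).$$
If $\hat T^3>\tau_0$, let $h_J$ be the product of two copies of $g_J$ on disjoint colours. If $\hat T^3\le\tau_0$, let $I'$ range over $\eta\hat\rho^2$-blocks and use the cubic statistic
$$h_J=\hat c^{-1}\operatorname{av}_{I\subset J}\Big[\big(Z_I^{(3)}-\hat c\big)\operatorname{av}_{I'\subset I}Z_{I'}^{(1)}\big(Z_{I'}^{(2)}-\hat c\big)\Big].$$
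For $1\le k\le2m$, multiply $\lfloor k/2\rfloor$ copies of $h_J$ and, if $k$ is odd, one copy of $g_J$, all on disjoint colours. Let $\hat\nu_k$ be the average of this product over $J$. Put $\hat\nu_0=\hat r_1/\hat c$ and $\hat\tau=\max(\tau_0,|\hat\nu_2|^{1/2})$. Return the number of singular values of $\hat H_2=(\hat\nu_{a+b}/\hat\tau^{a+b})$ above $\xi^{1/2}$.

If $\hat T>N^{2/3}$, the blocks $I$ may be too short to exist, and we modify Steps 2 and 3. Let $\hat R=\{s:|Y(s)|>\log n\}$. Take $\hat c$ to be the average of $Z$ over one colour in $\hat R$, and $g_J$ to be the average of $Z-\hat c\,\mathbf 1_{\hat R}$ over one colour in $J$.

The rule takes $O(n)$ arithmetic operations. The use of several resolutions in a cubic statistic has a precedent in the estimation of the integral of the cube of a density (Kerkyacharian and Picard, 1996).

## 3 Consistency theory

Define
$$\kappa_n^*=n^{\frac12-\frac3{20(M-1)}}.$$

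**Theorem 1** (Consistency). *Suppose $\kappa_n/\kappa_n^*\to\infty$. Take $\tau_0=\min(1,\sqrt{\kappa_n/N})$ and $\omega=\min(\log n,\,N\tau_0^{20m/3})$. Then, for every fixed $K$,*
$$\sup_{Q\in\mathcal Q(\kappa_n)}Q(\hat m\ne m^*)\to0 .$$

The rule does not need to know $\Delta$, $\Theta$ or $K$. It succeeds at SNRs polynomially below $\sqrt n$, where localization is impossible. Indeed, if whole columns are made anomalous by independent fair coins and $n\Delta^2=O(\sqrt n)$, then under Gaussian noise every method misclassifies a constant proportion of them.

Theorem 1 follows from a bound that keeps track of the contrast. Let
$$\Psi(\tau,T)=\max\big\{\tau^7/T,\ \tau^4\min(1,\tau T)^2\big\}.$$
For $\tau\le\min(1,T)$, the first term is the larger when $T^3<\tau$ and the second when $T^3>\tau$. Moreover,
$$\tau^{20/3}\le\Psi(\tau,T)\le\min(\tau^4,T^6).\tag{3.1}$$

**Proposition 1.** *Suppose $N\tau_0^4\ge\omega$. Then $Q(\hat m\ne m^*)\to0$ uniformly over those $Q\in\mathcal Q(N\tau_0^2)$ for which $m^*=0$ or $N\,\Psi(\tau_0,T)^m\ge\omega$.*

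**Remark 2.** The two terms of $\Psi$ come from the two versions of $h_J$. As the contrast grows, the cubic version deteriorates and the product version improves. They meet at $T=\tau^{1/3}$, where $\Psi=\tau^{20/3}$. Solving $N\tau^{20m/3}=1$ gives the SNR $N\tau^2=\kappa_n^*$.

## 4 Minimax optimal counting threshold

In this section and the next we assume $c_R\le4^{-m}$ and $C_{up}\ge m$. The second condition is necessary for the model to contain $M$ anomalies at all.

**Theorem 2** (Impossible regime). *There is a constant $K_0(M)$ such that, for $K\ge K_0(M)$ and every $\alpha>0$,*
$$\liminf_{n\to\infty}\mathcal E\big(\mathcal Q(\alpha\kappa_n^*)\big)\ge\epsilon(\alpha)>0,$$
*where $\epsilon(\alpha)\to1/2$ as $\alpha\to0$. Consequently, $\mathcal E(\mathcal Q(\kappa_n))\to0$ if and only if $\kappa_n/\kappa_n^*\to\infty$.*

The theorem rests on the following construction.

**Proposition 2.** *Fix $\zeta\in(0,1/4]$, and let $p=\lfloor1/\zeta\rfloor+1$ and $K\ge p^3+1$. Let $\tau,T>0$ satisfy*
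$$N^{\zeta-1/2}\le\tau/T\le N^{-\zeta},\qquad \tau T\le N^{-\zeta}.$$
*There are priors $\Pi_0,\Pi_1$ on the mean field with the following properties under standard Gaussian errors.*

*(i) With $\Pi_i$-probability $1-o(1)$, the distribution belongs to $\mathcal Q(N\tau^2)$ and has $m+i$ anomalies, whose means lie in $\{(T+a\tau)/\sqrt N:0\le a\le2m\}$.*

*(ii) The marginal distributions $\mathbb P_0,\mathbb P_1$ of the data satisfy*
$$\log\{1+\chi^2(\mathbb P_1,\mathbb P_0)\}\le C\,N(\tau^3T)^{2m}\max(1,\tau/T^3)^{2m-1}+o(1),$$
*where $C$ depends only on $M$ and $\zeta$.*

**Remark 3.** Priors with matching moments are a standard tool (Lepski et al., 1999; Wu and Yang, 2020). Here the moments are correlation functions of a random column that takes only the value zero and one anomaly level. That level is determined by their values on the diagonals, so exact matching is impossible. The construction confines the mismatch to thin neighbourhoods of the diagonals while keeping the number of holes in each column bounded.

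## 5 Extending to a prescribed contrast

Let $\mathcal Q_\beta(\kappa)$ consist of the distributions in $\mathcal Q(\kappa)$ with $m^*=0$ or $n^\beta/2\le n\Theta^2\le2n^\beta$. Put $\beta^*=\frac12-\frac1{20m}$, and define
$$\gamma(\beta)=\begin{cases}\max\left\{\dfrac{2-\beta}3-\dfrac1{6m},\ \dfrac12-\dfrac1{4m}\right\},&\beta\ge\beta^*,\\[2ex] \dfrac{2+\beta}7,& M=2\ \text{ and }\ \tfrac13<\beta<\beta^*.\end{cases}$$

**Theorem 3** (Effect of the contrast). *Let $\beta$ lie in one of these ranges. There is a constant $K_0(M,\beta)$ such that, for $K\ge K_0(M,\beta)$, we have $\mathcal E(\mathcal Q_\beta(\kappa_n))\to0$ if and only if $\kappa_n/n^{\gamma(\beta)}\to\infty$.*

For $M=2$, the exponent starts from the mixture value $1/3$ and rises to $7/20$ at $\beta=9/20$. It then falls to $1/4$ at $\beta=3/4$ and stays there. Thus, on $1/3<\beta<9/20$, moving two anomalies further from the baseline increases the gap needed to tell that there are two.

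**Remark 4.** The upper bounds hold for every $K$, but we do not know the smallest $K$ for which they are sharp. For $M\ge3$ we have not determined the threshold at a prescribed contrast $\beta<\beta^*$; this does not affect Theorems 1 and 2. The tuning in Section 2.2 is designed for the asymptotic argument, and we make no claim about its performance at moderate $n$.

---

# Supplementary Material

## A Proof of Proposition 1

**Lemma A.1.** *Let $1\le r\le M$, and let $|v_j|\asymp1$ and $|y_j|\lesssim1$ for $j\le r$. Let $d>0$ and $d'$ be the smallest and largest distances between the $y_j$, with $d=1$ and $d'=0$ if $r=1$. Then $H=(\sum_jv_jy_j^{a+b})$ has rank $r$, and*
$$\lambda_r(H)\gtrsim d^{2m},\qquad\lambda_2(H)\lesssim d'.$$

*Proof.* Write $H=V\operatorname{diag}(v)V^\top$ with $V=(y_j^a)$. The coefficients of the Lagrange interpolation polynomials give a left inverse $L$ of $V$ with $\|L\|\lesssim d^{-m}$. Since $LHL^\top=\operatorname{diag}(v)$, the rank statement and the first bound follow. Moving every $y_j$ to $y_1$ changes $H$ by $O(d')$ and leaves a matrix of rank at most one. This gives the second bound. ∎

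Call a block *pure* if $f$ is constant on it. Each column has at most $2KM$ impure blocks of any given size. There are $\asymp N/\ell$ blocks of size $\ell$, and a one-colour average of $Z$ over such a block has variance $O(1/\ell)$. Averages over disjoint blocks or different colours are independent.

Let $w_j\ge c_R/2$ be the proportion of retained sites in $R_j$, and put $r_k=\sum_jw_jf_j^k$. Set $\tau=\sqrt N\Delta$ if $m^*\ge2$, and $\tau=\tau_0$ if $m^*=1$. Then $\tau_0\le\tau\le T$. Also $|f_j|\asymp T$ for all $j$, since $|f_j|\ge\max(\tau,T-C_{up}\tau)$.

Bounds on random quantities below hold with probability tending to one, uniformly in $Q$. They follow from the stated variance bounds by Chebyshev's inequality. Recall that $1/\omega=\eta^{20m}$.

**Step 1.** If $m^*=0$, then $\mathbb E\hat r_2^2\lesssim\eta^{-2}/N\le\eta^{18}\tau_0^4$, so the rule returns $0$.

Suppose $m^*\ge1$. A proportion $O(\eta)$ of the blocks $J$ is impure, so $\hat r_k$ has bias $O(\eta T^k)$. By (3.1) and $4m+2\le6m$,
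$$\frac{\operatorname{Var}\hat r_k}{T^{2k}}\lesssim\frac{\eta^{-2m-1}}{N\min(1,T)^{4m+2}}\le\frac{\eta^{-2m-1}}{\omega}=o(\eta^2).$$
Hence $|\hat r_k-r_k|\lesssim\eta T^k$ and $\hat T\asymp T$. In particular, $\hat T^2>\eta\tau_0^2$.

The matrix $\hat H_1$ is within $O(\eta)$ of the matrix of Lemma A.1 with $v_j=w_jf_j/\hat T$ and $y_j=f_j/\hat T$. When $m^*\ge2$, both $d$ and $d'$ are of order $\tau/T$.

If $\lambda_2(\hat H_1)>\eta^{1/(8m)}$, the lemma gives $m^*\ge2$ and $\tau/T\gtrsim\eta^{1/(8m)}$. The first $m^*$ singular values of $\hat H_1$ are then $\gtrsim\eta^{1/4}$ and the others are $O(\eta)$, so the answer is correct. Otherwise the lemma gives
$$m^*=1\qquad\text{or}\qquad\tau/T\lesssim\xi.\tag{A.1}$$
We now assume (A.1) and condition on the colours used in Step 1. All $f_j$ then have the same sign, and $\hat\rho\asymp\tau_0/T$.

Suppose first that $\hat T\le N^{2/3}$. Since $\tau_0\ge N^{-1/4}$, we have $N\eta\hat\rho\to\infty$. If $\hat T^3\le\tau_0$, we also have $N\eta\hat\rho^2\to\infty$. Thus all the blocks used by the rule exist.

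**Step 2.** The denominator of $\hat c$ estimates $r_1$ with bias $O(\eta\tau_0)$ and variance $O(1/N)$. The numerator estimates $r_2$ with bias $O(\eta\tau_0T)$ and variance
$$\lesssim\frac1N\Big(T^2+\frac1{\eta\hat\rho}\Big)\lesssim\frac{(\tau_0T)^2}{\eta N\tau_0^4}=o(\eta^2\tau_0^2T^2).$$
Since $|r_1|\asymp T$, we get $|\hat c-r_2/r_1|\lesssim\eta\tau_0$. The ratio $r_2/r_1$ is a convex combination of the $f_j$. Writing $u_j=f_j-\hat c$ and $z_j=f_j/\hat c$, and using (A.1), we obtain
$$|u_j|\lesssim\tau,\qquad|z_j-1|\lesssim\xi.\tag{A.2}$$

**Step 3.** Condition also on $\hat c$. If $J\subset R_j$, then $\mathbb Eg_J=z_ju_j$, while $\mathbb Eh_J$ equals $z_ju_j^2$ for the cubic version and $z_j^2u_j^2$ for the product version. Both $g_J$ and $h_J$ have mean zero if $J$ lies in the baseline.

In any $J$, the proportions of impure blocks $I$ and $I'$ are $O(\hat\rho)$ and $O(\hat\rho^2)$. Therefore
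$$|\mathbb Eg_J|\lesssim\tau+\hat\rho T\lesssim\tau,\qquad|\mathbb Eh_J|\lesssim\tau^2+\hat\rho\,\tau T+\hat\rho^2T^2\lesssim\tau^2.$$
For the cubic version, the three terms correspond to $I$ pure, to $I$ impure with $I'$ pure, and to $I'$ impure. Only a proportion $O(\eta)$ of the blocks $J$ is impure. So, with $\nu_k=\sum_jw_ju_j^k$,
$$|\mathbb E\hat\nu_k-\nu_k|\lesssim\xi\tau^k,\qquad1\le k\le2m.$$

Each $J$ contains $\asymp1/\hat\rho$ blocks $I$. Hence
$$\operatorname{Var}g_J\lesssim\frac{\hat\rho}{T^2}\Big(\frac{T^2}{\eta\hat\rho}+\frac1{\eta^2\hat\rho^2}\Big),\qquad\frac{\mathbb Eg_J^2}{\tau^2}\lesssim\frac{\eta^{-2}}{\tau_0^2\min(1,\tau_0T)}.\tag{A.3}$$
When the cubic version is used, $T\lesssim1$. Its inner average then has second moment
$$\lesssim T^4+\hat\rho(\eta\hat\rho^2)^{-2}\lesssim\eta^{-2}\hat\rho^{-3},$$
and the factor $Z_I^{(3)}-\hat c$ has second moment $\lesssim(\eta\hat\rho)^{-1}$. Averaging over $I$ gives
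$$\operatorname{Var}h_J\lesssim\frac{1}{\eta^3T^2\hat\rho^3},\qquad\frac{\mathbb Eh_J^2}{\tau^4}\lesssim\frac{\eta^{-3}T}{\tau_0^7}.\tag{A.4}$$

Write $\Psi=\Psi(\tau_0,T)$. Since $\hat T\asymp T$, the version of $h_J$ chosen by the rule satisfies $\mathbb Eh_J^2/\tau^4\lesssim\eta^{-4}/\Psi$, by (A.3) or (A.4). Also $\mathbb Eg_J^2/\tau^2\lesssim\eta^{-2}\tau_0^{-4}\le\eta^{-2}/\Psi$. Each product in $\hat\nu_k$ has at most $m$ independent factors of these two kinds, so
$$\frac{\operatorname{Var}\hat\nu_k}{\tau^{2k}}\lesssim\frac{\eta^{-4m}}{N\Psi^m}\le\eta^{16m}.$$
It follows that $|\hat\nu_k-\nu_k|\lesssim\xi\tau^k$ for $1\le k\le2m$. The same bound for $k=0$ follows from Step 1 and (A.2).

We have $\nu_2\lesssim\tau^2$ always, and $\nu_2\gtrsim\tau^2$ if $m^*\ge2$. Thus $\hat\tau\asymp\tau$. The matrix $\hat H_2$ is therefore within $O(\xi)$ of the matrix of Lemma A.1 with $v_j=w_j$, $y_j=u_j/\hat\tau$ and $d\asymp1$. Exactly $m^*$ of its singular values exceed $\xi^{1/2}$.

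**Very large contrast.** If $\hat T>N^{2/3}$, then $|\mu_j|\gtrsim N^{1/6}$. By Assumption 1 and a union bound, $\hat R=\bigcup_jR_j$ with probability tending to one. It therefore suffices to analyse the rule with the true union in place of $\hat R$.

This union contains $\gtrsim n$ sites of each colour. So $\hat c$ is a convex combination of the $f_j$ plus centred noise of variance $O(1/N)$, and (A.2) holds. The mean of $g_J$ is $u_j$ if $J\subset R_j$, zero on baseline blocks, and $O(\tau)$ on every block. Its variance is $O(1/\eta)$. Hence the second bound in (A.3) holds, and the analysis of Step 3 applies. ∎

## B Proof of Proposition 2

Constants in this section depend only on $M$ and $p$. Let $\rho=\tau/T$. We divide each column into $B$ cells, where $B\asymp1/\rho$ is a power of two fixed in Section B.2. We first construct the holes in a single cell, rescaled to $[0,1)$.

### B.1 Tree polynomials

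Call the half-open dyadic subintervals of $[0,1)$ *nodes*, and write $|v|$ for the length of a node $v$. A node *splits* a finite set $S$ if both of its halves meet $S$. A nonempty $S$ is split by exactly $|S|-1$ nodes, namely the smallest nodes containing each pair of consecutive points.

Two nodes $w\subsetneq v$ *conflict* if $|w|\,|v|^{1/p}>1/B$. A set of nodes is *free* if no two of its members conflict. Define
$$A_S(x)=\sum_V x^{|V|},$$
where $V$ runs over the free sets of nodes that split $S$. In particular, $A_S(0)=1$, and $A_S\equiv1$ when $|S|\le1$.

A node that takes part in a conflict is longer than $1/B$, and there are fewer than $B$ such nodes. For each $d\ge0$, there are at most $2B\,2^{-d/p}$ conflicting pairs with $|v|=2^{-d}$. So there are $O(B)$ conflicting pairs in all.

**Lemma B.1** (High degree is rare). *Let $S$ consist of $k\le p$ independent uniform points, and let $j\ge1$. The probability that $\deg A_{S'}\ge j$ for some $S'\subset S$ is $O(B^{k-2j})$.*

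*Proof.* By a union bound it suffices to treat $S'=S$. Order the points as $t_1<\dots<t_k$, and let $v_i$ be the smallest node containing $t_i$ and $t_{i+1}$. Fix $j$ indices in $\{1,\dots,k-1\}$, and suppose that the corresponding nodes form a free set. The indices form $e$ maximal runs of consecutive integers. There are $k-1-j$ unused indices, so $e\le k-j$.

Consider a run of $r$ indices. The smallest node containing its $r+1$ points is one of its own nodes, say $v_i$, and it strictly contains the other $r-1$. Put $y=t_{i+1}-t_i\le|v_i|$. By freeness, each of the other $r-1$ gaps is at most $|v_i|^{-1/p}/B\le y^{-1/p}/B$. The possible gap vectors of this run therefore have Lebesgue measure at most
$$r\int_0^1\big(y^{-1/p}/B\big)^{r-1}dy\lesssim B^{1-r}.$$
Different runs involve different gaps, and the gaps have joint density at most $k!$. The probability is thus $O(B^{e-j})=O(B^{k-2j})$. Summing over the choices of indices completes the proof. ∎

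### B.2 Holes with prescribed correlations

A *pattern* is a union of intervals of the form $[i/B,(i+1)/B)$. For a pattern $E$, let $e_E(S)=\mathbf 1\{S\cap E=\emptyset\}$. For a signed measure $D$ on the finite set of patterns, let
$$\widehat D(S)=\sum_ED(E)\,e_E(S),\qquad\|D\|=\sum_E|D(E)|.$$
Let $*$ denote convolution with respect to union. Since $e_Ee_{E'}=e_{E\cup E'}$, we have $\widehat{D*D'}=\widehat D\,\widehat{D'}$.

**Lemma B.2** (Signed realization). *For $0\le x\le1/B$ there is a signed measure $D_x$, supported on patterns with at most $p$ intervals, such that $\|D_x\|\lesssim x$ and*
$$1+\widehat D_x(S)=(1+x)^{-|S|}A_S(x)\qquad\text{for all }|S|\le p.$$

*Proof.* By Möbius inversion, $\mathbf 1\{U\text{ is free}\}=\sum_{V\subset U}c_V$, where
$$c_V=\sum_{U\subset V}(-1)^{|V\setminus U|}\,\mathbf 1\{U\text{ is free}\}.$$
Here $c_\emptyset=1$ and $|c_V|\le2^{|V|}$. If some member of $V$ conflicts with no other member, then the terms cancel in pairs and $c_V=0$. Consequently $c_V=0$ for singletons. For $r\ge2$, a set of size $r$ with $c_V\ne0$ contains a conflicting pair and consists of nodes longer than $1/B$, so there are $O(B^{r-1})$ such sets.

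Put $y=x/(1+x)$. For nonempty $S$, select each node that splits $S$ independently with probability $y$. The selected set is free with probability $(1+x)^{1-|S|}A_S(x)$. This probability also equals the sum of $c_Vy^{|V|}$ over all sets $V$ of nodes that split $S$. Writing $v',v''$ for the halves of $v$, we obtain
$$(1+x)^{-|S|}A_S(x)=\big\{1-y+y\,e_{[0,1)}(S)\big\}\sum_{|V|<p}c_V\,y^{|V|}\prod_{v\in V}\{1-e_{v'}(S)\}\{1-e_{v''}(S)\}.$$
The identity also holds for $S=\emptyset$.

Expand the right side as $1$ plus a linear combination of functions $e_E$. Every node that occurs is longer than $1/B$, so each $E$ is a pattern, and it has at most $p$ intervals. The absolute values of the coefficients sum to $O\big(y+\sum_{2\le r<p}B^{r-1}y^r\big)=O(x)$. ∎

We next make these measures positive, by adding holes whose distribution does not depend on $x$. Let $x_a=a\rho$ for $0\le a\le2m$, and put
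$$\Lambda=\sum_a|D_{x_a}|,\qquad\theta=\|\Lambda\|.$$
By Lemma B.2 there is a constant $C_1\ge2m$ such that $\theta\le C_1\rho$ whenever $2m\rho B\le1$. Let $B$ be the largest power of two with $C_1\rho B\le1$. Then $\theta\le1/B$. Define
$$G=(1-\theta)\sum_{i\ge0}\Lambda^{*i},\qquad\pi_a=G+G*D_{x_a}.$$
The measure $G$ is a probability measure, and
$$|G*D_{x_a}|\le G*\Lambda=G-(1-\theta)\delta_\emptyset.$$
Hence $(1-\theta)\delta_\emptyset\le\pi_a\le2G$. Since $\widehat\pi_a(\emptyset)=1$, each $\pi_a$ is a probability measure. For $|S|\le p$,
$$(1+x_a)^{|S|}\,\widehat\pi_a(S)=\widehat G(S)A_S(x_a),\qquad1-\theta\le\widehat G(S)\le1.\tag{B.1}$$
As $\Lambda^{*i}$ is supported on patterns with at most $ip$ intervals,
$$\pi_a(\text{more than }p^2\text{ intervals})\le2\theta^{p+1}.\tag{B.2}$$

### B.3 The two priors

Since $B^2=o(N)$, the first $B^2\lfloor N/B^2\rfloor$ sites make up a proportion $1-o(1)$ of a column. Identify them with $[0,1)$, cut this interval into $B$ equal cells, and leave the remaining sites at baseline. Every pattern in a cell then corresponds to a set of sites.

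We bound the number of affected cells by the polynomial construction of Joffe (1974). Index the cells by the field $\mathbb F_B$, draw a uniform monic polynomial of degree $p$, and call a cell *active* if its index is a root. At most $p$ cells are active. Any $p$ cells are active independently, each with probability $1/B$.

Give the active cells independent patterns with distribution $B\pi_a-(B-1)\delta_\emptyset$, which is a probability measure because $\theta\le1/B$. Give the other cells the empty pattern. The patterns in any $p$ cells are then independent with distribution $\pi_a$.

Let $f$ be zero on the patterns and $T(1+x_a)=T+a\tau$ elsewhere on $[0,1)$. Write $F^a$ for its distribution, and set
$$F_0=2^{1-2m}\sum_{a\text{ odd}}\binom{2m}aF^a,\qquad F_1=2^{1-2m}\sum_{a\text{ even}}\binom{2m}aF^a.$$
Under $\Pi_i$, the columns of $\sqrt N\mu$ are drawn independently from $F_i$.

By (B.2), the expected number of cells in the lattice with more than $p^2$ holes is at most
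$$2NB\theta^{p+1}\lesssim N^{1-\zeta p}=o(1).$$
So, with probability $1-o(1)$, every column has at most $p^3+1$ anomalous segments. Each level is used in a proportion at least $2^{1-2m}-o(1)$ of the columns, and fills a proportion $1-o(1)$ of each of them. It therefore occupies at least $4^{-m}n$ sites. The $m+i$ levels form an arithmetic progression with step $2\tau$, and all are at least $T\ge2\tau$. This proves (i).

### B.4 The divergence

We use the following standard bound.

**Lemma B.3.** *Let $F_0,F_1$ be probability measures on a Euclidean space, supported within distance $r$ of the mean $\bar f$ of $F_0$. Put $U_k=\int(f-\bar f)^{\otimes k}\,d(F_1-F_0)$. After convolution with standard Gaussian noise, the $\chi^2$-divergence of $F_1$ from $F_0$ is at most $e^{r^2/2}\sum_{k\ge1}\|U_k\|^2/k!$.*

*Proof.* Let $L_i$ be the density of the $i$th convolution with respect to $\mathcal N(\bar f,I)$. Jensen's inequality gives $L_0\ge e^{-r^2/2}$. Under $\mathcal N(\bar f,I)$,
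$$\mathbb E(L_1-L_0)^2=\iint e^{\langle f-\bar f,\,f'-\bar f\rangle}\,d(F_1-F_0)(f)\,d(F_1-F_0)(f').$$
Expanding the exponential gives the claim. ∎

We apply the lemma to one column. The Euclidean norm of the vector $f/\sqrt N$ is at most the $L^2[0,1)$ norm of $f$, and likewise for tensors, so we may use $L^2$ norms.

By (B.1), the mean of $f(t)$ under $F^a$ is $\bar f(t)=T\widehat G(\{t\})$, with $t$ expressed in the coordinates of its cell. This does not depend on $a$. Outside the active cells, $|f-\bar f|\lesssim\tau$. Hence
$$\|f-\bar f\|^2\lesssim\tau^2+T^2/B\lesssim\tau T\le N^{-\zeta}.$$
The terms with $k>p$ in Lemma B.3 therefore sum to $o(1/N)$.

Now let $k\le p$. Consider distinct points $t_1,\dots,t_k$ lying in $u$ cells, where they form sets $S_1,\dots,S_u$ of sizes $k_1,\dots,k_u$. By $p$-wise independence and (B.1),
$$U_k(t_1,\dots,t_k)=2^{1-2m}\,T^k\sum_{a=0}^{2m}(-1)^a\binom{2m}a\prod_{i=1}^uP_{S_i}(a\rho),\tag{B.3}$$
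where
$$P_S(x)=\sum_{S'\subset S}\widehat G(S')A_{S'}(x)\prod_{t\in S\setminus S'}\big(-\widehat G(\{t\})\big).$$
The polynomial $P_S$ has bounded coefficients and degree at most $|S|-1$. It vanishes identically if $|S|=1$, so we may assume that every $k_i\ge2$. Since $\widehat G=1+O(\rho)$ and $A_{S'}(a\rho)=1+O(\rho)$, the leading terms of the alternating sum cancel, and $|P_S(a\rho)|\lesssim\rho$.

The sum in (B.3) is a difference of order $2m$ with step $\rho$. It is therefore $O(\rho^{2m})$, and it vanishes if the product has degree less than $2m$. It is also $O(\rho^u)$. With $b=\max(u,2m)$, this gives
$$|U_k(t_1,\dots,t_k)|\lesssim T^k\rho^{b}.$$
Moreover, wherever $U_k\ne0$ there are integers $j_i$ with
$$1\le j_i\le\max(1,\deg P_{S_i})\le k_i-1,\qquad\sum_ij_i=b.$$

Fix which indices share a cell, and fix the integers $j_i$. There are boundedly many choices. By Lemma B.1, the corresponding tuples have measure
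$$\lesssim\prod_i\rho^{k_i-1}\min(1,\rho^{2j_i-k_i}).$$
When $j_i=1$ the minimum equals one, so no degree condition is needed for that cell. It follows that
$$\|U_k\|^2\lesssim\max\prod_iW(k_i,j_i),\qquad W(l,j)=T^{2l}\rho^{\,l-1+2j}\min(1,\rho^{2j-l}),$$
where the maximum is over these choices.

For $j+1\le l\le2j$, we have $W(l,j)=T^{2l}\rho^{4j-1}$. For $l\ge2j$, we have $W(l,j)=(\tau T)^l\rho^{2j-1}$, which decreases in $l$. Thus
$$W(l,j)\le\rho^{4j-1}\max(T^{2j+2},T^{4j})\le(\tau^3T)^j\max(1,\tau/T^3)^{j-1}.$$
Multiply over the cells, and use $\tau^3T\le1$, $b\ge2m$ and $b-u\le2m-1$. This yields
$$\|U_k\|^2\lesssim(\tau^3T)^{2m}\max(1,\tau/T^3)^{2m-1}.$$
Lemma B.3 now bounds the divergence for one column. Since $1+\chi^2$ multiplies over the $N$ independent columns, (ii) follows. ∎

## C Proof of theorems

**Proof of Theorem 1.** We have $N\tau_0^{20m/3}=\min\{N,(\kappa_n/\kappa_n^*)^{10m/3}\}\to\infty$. By (3.1), the hypotheses of Proposition 1 hold throughout $\mathcal Q(\kappa_n)$. ∎

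**Proof of Theorem 2.** Take $\tau^2=\alpha\kappa_n^*/N$ and $T=\tau^{1/3}$. Then $\tau/T\asymp N^{-1/(10m)}$ and $\tau T\asymp N^{-1/(5m)}$. Proposition 2 applies with $\zeta=1/(11m)$ for all large $n$, and gives
$$\log(1+\chi^2)\le CN\tau^{20m/3}+o(1)=C\alpha^{10m/3}+o(1).$$
Any estimator of $m^*$ defines a test between $\mathbb P_0$ and $\mathbb P_1$. By part (i) and the usual bounds on total variation,
$$\mathcal E\big(\mathcal Q(\alpha\kappa_n^*)\big)\ge\frac12\max\Big\{1-\frac{\sqrt{\chi^2}}2,\ \frac1{2(1+\chi^2)}\Big\}-o(1).\tag{C.1}$$
This proves the first assertion. If $\kappa_n/\kappa_n^*$ does not tend to infinity, it is bounded along a subsequence, and the error stays bounded away from zero along that subsequence. Together with Theorem 1, this proves the equivalence. ∎

**Proof of Theorem 3.** Let $T_\beta^2=n^{\beta-1/2}$ and $\tau_\beta^2=n^{\gamma(\beta)-1/2}$. Substitution shows that $N\Psi(\tau_\beta,T_\beta)^m=1$ and $N\tau_\beta^4\ge1$.

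Suppose $\kappa_n/n^{\gamma(\beta)}\to\infty$. Take $\tau_0=\min(1,\sqrt{\kappa_n/N})$ and $\omega=\min(\log n,\tau_0/\tau_\beta)$. Every distribution in the class with $m^*\ge1$ has $T\asymp T_\beta$, so
$$N\Psi(\tau_0,T)^m\gtrsim(\tau_0/\tau_\beta)^4.$$
The right side is of larger order than $\omega$, and Proposition 1 gives consistency.

For the converse, fix $\alpha>0$ and take $\tau=\sqrt\alpha\,\tau_\beta$ and $T=T_\beta$. Since $\tau=o(T)$, the levels $T+a\tau$ give $n\Theta^2=(1+o(1))n^\beta$.

If $\beta<\frac12+\frac1{4m}$, then $0<\beta-\gamma(\beta)<\frac12$ and $\beta+\gamma(\beta)<1$. So Proposition 2 applies for some $\zeta$ depending on $M$ and $\beta$. Its bound is of order $N(\tau^3T)^{2m}$ when $\beta\ge\beta^*$, and of order $N\tau^7/T$ when $M=2$ and $\beta<\beta^*$. Both are $O(1)$.

If $\beta\ge\frac12+\frac1{4m}$, use the mixtures $F_0,F_1$ of Section B.3 with constant columns $f\equiv T+a\tau$ and no holes. Part (i) of Proposition 2 holds as before. Now $U_k=0$ for $k<2m$, so Lemma B.3 gives $\log(1+\chi^2)\lesssim N\tau^{4m}=O(1)$.

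In both cases, the testing bound in (C.1) keeps $\mathcal E(\mathcal Q_\beta(\alpha n^{\gamma(\beta)}))$ bounded away from zero. The subsequence argument used for Theorem 2 completes the proof. ∎
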